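# Near-optimal Gate Matrices for quantum state tomography with auxiliary systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary-correlated quantum state tomography measures all off-diagonal elements of an $n$-qubit density matrix in one setting. Its circuit is specified by a Gate Matrix and needs at least $n$ auxiliary bits and $n(n+1)/2$ controlled gates. The Gate Matrix Problem asks how closely these two minima can be approached together. This study shows that, for every $n\ge2$, exactly $n$ auxiliary bits suffice with $O(n^2\log n)$ gates, if a qubit may receive several controlled phase gates. This is optimal up to the logarithm. The proof shows that every finite field $\mathbb F_{q^n}$, $n\ge2$, has a basis with at most $3n^2\lceil\log_q n\rceil$ nonzero structure constants. In the same circuit model, $n+o(n)$ auxiliary bits reduce the gate count to $(41/64+o(1))n^2$. For circuits with exactly the minimal gate count, we determine when an abelian group table gives a solution with fewer than $3n/2$ auxiliary bits. The condition is that 2 be a primitive root of a suitable prime power. Under the generalized Riemann hypothesis, $n+o(n)$ auxiliary bits are therefore compatible with the minimal gate count.

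## I. Introduction

Quantum state tomography reconstructs a density matrix $\rho$ from measurements on many copies. For $n$ qubits, with dimension $d=2^n$, a complete set of $d+1$ mutually unbiased bases (MUBs) is optimal for linear reconstruction [1,2]. Switching between exponentially many bases is, however, an experimental burden.

Zhao, Zhang, Zhang, Yu and Yin [3] avoid this burden by letting $n_f$ auxiliary bits or qubits choose the basis. In their auxiliary-correlated quantum state tomography (ACQST), the auxiliary system controls a network of $S$ and CZ gates. A symmetric $n\times n$ array, the *Gate Matrix*, records which bits control which gates. Every valid array needs $n_f\ge n$ and at least $n(n+1)/2$ gates, and for $n\ge2$ the two bounds cannot both be attained.

Reference [3] gives a solution at each extreme. The first has $n_f=n$ and comes from the MUB circuits of Ref. [4]. The second has the minimal gate count and $n_f=2n-1$, and solutions with $n_f=n+1$ are reported for $n=2,4,10,12,18,28$. Two questions are left open under the name *Gate Matrix Problem*. How many gates are needed when $n_f=n$? How many auxiliary bits are needed when the gate count is minimal?

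These questions belong to finite-field arithmetic. The connection between MUBs, symmetric binary matrices and commutative semifields is classical [5,6]. If a Gate Matrix is the multiplication table of $\mathbb F_{2^n}$, its gates correspond to the nonzero structure constants. An arbitrary basis gives $O(n^3)$ of them. Quadratic bounds follow from suitable sparse irreducible polynomials or low-complexity normal bases [7–9], but these are not known to exist in every degree. Elliptic bases [10] need a suitable curve, and in general a larger ground field. We know of no earlier bound $o(n^3)$ over $\mathbb F_2$ that holds for every $n$.

Other work reduces the size or depth of related circuits by using CNOT networks on the data [11–13]. Such circuits can have nearly linear size, but they are not described by a Gate Matrix. Optimality in this paper always refers to the Gate Matrix model, in which all controlled gates commute.

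This study answers the first question up to a logarithmic factor for every $n$. The method is to expand field elements in partial fractions. Most products can then be simplified without using the defining polynomial of the field, so any irreducible polynomial can be used. Partial-fraction identities also underlie the bases of Refs. [9,10], and moduli of small degree are standard in Chinese-remainder multiplication [14]. Here the two ideas are combined to obtain a sparse basis in every degree.

For the second question, we prove that solutions built from abelian groups with $n_f<3n/2$ exist exactly when a primitive-root condition holds. This explains the exceptional values in Ref. [3]. The construction is the known cyclotomic representation of binary fields [7,15,16], and the new part is the converse. Under the generalized Riemann hypothesis (GRH), the construction determines the leading order of the optimum over all Gate Matrices.

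Section II gives the validity criterion and states the results. Section III describes the construction procedure, and Sec. IV gives examples. Section V lists what remains open. Detailed proofs are in Appendices A–C.

## II. Theoretical Foundation and Circuits

### A. Cancellation Principle

A Gate Matrix is a symmetric array $G=(g_{jl})_{j,l=1}^n$ with entries in $\mathbb F_2^{n_f}$. Each 1 in $g_{jj}$ stands for an $S$ gate on qubit $j$, controlled by the corresponding auxiliary bit. Each 1 in $g_{jl}$, $j<l$, stands for a controlled CZ gate on qubits $j,l$. With auxiliary qubits these are CS and CCZ gates. The gate count, which omits Hadamard gates, is

$$
|G|=\sum_{j\le l}\operatorname{wt}(g_{jl}), \tag{1}
$$

where $\operatorname{wt}$ is the Hamming weight. A Gate Matrix is *single* if every entry has weight one.

The definition in Ref. [3] allows several labels in a diagonal entry, although that paper uses one label by convention. Theorems 2 and 4 below use several, and all the resulting CS gates are counted in Eq. (1).

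The auxiliary string $f\in\mathbb F_2^{n_f}$ is uniformly distributed. Given $f$, the gates multiply $|x\rangle$ by

$$
\phi_f(x)=i^{\sum_j c_j(f)x_j}\,(-1)^{\sum_{j<l}(f\cdot g_{jl})x_jx_l}, \tag{2}
$$

where $c_j(f)\equiv f\cdot g_{jj}\pmod 2$ is the number of $S$ gates applied to qubit $j$. Each system qubit then receives a Hadamard gate and is measured, giving a string $s$. Classical and quantum auxiliary systems give the same distribution,

$$
P(s,f)=2^{-n-n_f}\sum_{x,y}\rho_{xy}L_{xy}(s,f),\qquad
L_{xy}(s,f)=(-1)^{s\cdot(x+y)}\phi_f(x)\overline{\phi_f(y)}. \tag{3}
$$

The diagonal of $\rho$ is measured in a second setting.

We associate with $G$ the symmetric bilinear product

$$
x*y=\sum_{j,l}x_jy_l\,g_{jl}\in\mathbb F_2^{n_f},\qquad x,y\in\mathbb F_2^n, \tag{4}
$$

and call $G$ *valid* if $x*y\ne0$ whenever $x,y\ne0$. This restates the linear independence condition of Ref. [3].

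**Proposition 1.** *If $G$ is valid, then for all $x\ne y$ and $\omega\in\{\pm1,\pm i\}$,*

$$
\Pr[L_{xy}=\omega]=\tfrac14+\tfrac12\operatorname{Re}(\omega\rho_{xy}). \tag{5}
$$

*If also $n_f=n$, the bases selected by $f$ and the computational basis form a complete set of MUBs. If $G$ is not valid, two different states give identical statistics in both settings.*

Equation (5) is the Self-Retaining Cancellation property of Ref. [3]. The density matrix estimator and error bounds derived there from this property therefore apply to every circuit below. Appendix A gives a short proof that covers general diagonal entries.

Let $\Gamma(n,m)$ be the least gate count of a valid Gate Matrix with at most $m$ auxiliary bits. Let $a(n)$ be the least number of auxiliary bits of a valid single Gate Matrix. For $n\ge2$, the lower bounds of Ref. [3] are

$$
n_f\ge n,\qquad |G|\ge \frac{n(n+1)}2,\qquad a(n)\ge n+1. \tag{6}
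$$

Indeed, each row consists of $n$ independent, hence nonzero, vectors. If $G$ were single with $n_f=n$, every row would sum to the all-ones vector $\mathbf 1$, and then $(e_1+e_2)*\mathbf 1=0$.

### B. Circuits with the Fewest Auxiliary Bits

**Theorem 2.** *Let $n\ge2$ and $k=\lceil\log_2n\rceil$. Then*

$$
\frac{n(n+1)}2\le\Gamma(n,n)\le\frac{3k+1}{2}\,n^2 . \tag{7}
$$

*A Gate Matrix satisfying the upper bound can be computed deterministically in time polynomial in $n$. Its controlled gates can be arranged in at most $8kn$ layers of gates on disjoint qubits.*

Thus $\Gamma(n,n)=n^{2+o(1)}$. The depth is also optimal up to the logarithm, because each system qubit takes part in at least $n$ gates of any valid Gate Matrix.

The construction works over every finite field. For a basis $b_1,\dots,b_n$, the *structure constants* are the coefficients $t_{jlm}$ in $b_jb_l=\sum_m t_{jlm}b_m$.

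**Theorem 3.** *For every prime power $q$ and every $n\ge2$, the field $\mathbb F_{q^n}$ has a basis over $\mathbb F_q$ with at most $3n^2\lceil\log_q n\rceil$ nonzero structure constants.*

Every basis has at least $n^2$ nonzero structure constants, so this too is optimal up to the logarithm.

Spare auxiliary bits reduce the logarithmic factor, and $o(n)$ of them remove it.

**Theorem 4.**

*(i) For all integers $2\le r\le n$,*

$$
\Gamma(n,n+r)\le 12\,n^2\lceil\log_2(8n/r)\rceil . \tag{8}
$$

*(ii) There is a sequence $N(n)=n+o(n)$ such that*

$$
\Gamma(n,N(n))\le\left(\tfrac{41}{64}+o(1)\right)n^2 . \tag{9}
$$

In part (ii), the number of auxiliary bits is asymptotically minimal and the gate count is within a factor $41/32+o(1)$ of its minimum. Theorems 2–4 are unconditional and are proved in Appendix B.

### C. Circuits with the Fewest Gates

Choose elements $h_1,\dots,h_n$ of an abelian group. Assign one auxiliary bit to each distinct sum, and put the bit of $h_j+h_l$ in position $(j,l)$. We call this single Gate Matrix a *group table*. The *cyclic table* $C(n,N)$, for $N\ge n$, is the case $h_j=j-1$ in $\mathbb Z_N$.

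**Proposition 5.** *The table $C(n,N)$ is valid if and only if $X^N-1$ is not a product of two polynomials in $\mathbb F_2[X]$ that both have degree less than $n$.*

For $N=2n-1$ the condition holds by counting degrees. This recovers the general solution of Ref. [3].

Call $N$ an *Artin modulus* if it is an odd prime power and 2 generates $(\mathbb Z/N\mathbb Z)^\times$. We write $\varphi$ for Euler's function.

**Theorem 6.** *Let $n\ge2$ and $m<3n/2$. A valid group table with at most $m$ auxiliary bits exists if and only if some Artin modulus $N$ satisfies*

$$
n\le\varphi(N),\qquad N\le m. \tag{10}
$$

*Moreover, if a valid group table uses exactly $N<3n/2$ bits, then $N$ is an Artin modulus. Up to relabeling, the table is then a principal submatrix of the addition table of $\mathbb Z_N$.*

**Corollary 7.** *Let $n\ge 2$.*

*(i) A valid group table with $n+1$ auxiliary bits exists exactly when $n+1$ is a prime with primitive root 2. For these $n$, $a(n)=n+1$.*

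*(ii) Under GRH,*

$$
a(n)=n+O\!\left(\frac{n\log\log n}{\log n}\right)\qquad(n\to\infty). \tag{11}
$$

The values in part (i) begin $2,4,10,12,18,28,36,52,58,60$. The first six are those found in Ref. [3]. Theorem 6 also shows why number theory enters part (ii). Any proof that group tables achieve $n+o(n)$ bits for all $n$ would give an Artin modulus in every sufficiently large interval $[n,(1+\varepsilon)n]$.

A recent preprint [17] states unconditionally that, for some $c>0$ and all large $x$, at least $cx/\log^2x$ primes in $(x,2x)$ have primitive root 2. Granting that result, $a(n)=n+1$ for infinitely many $n$. The smallest such prime in $(n,2n)$ also gives $a(n)\le2n-cn/\log^2n$ for all large $n$. No numbered result here depends on that preprint.

Proposition 5, Theorem 6 and Corollary 7 are proved in Appendix C.

## III. Construction Procedure

### A. Partial-Fraction Algorithm

The Gate Matrix of Theorem 2 is produced as follows.

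**Algorithm 1.** Input: $n\ge2$. Output: a valid Gate Matrix with $n_f=n$.

1. Find any irreducible polynomial of degree $n$ over $\mathbb F_2$, and let $\theta$ be a root.
2. Put $k=\lceil\log_2n\rceil$. List the irreducible factors of $X^{2^k}-X$ other than $X$.
3. Keep the longest initial segment of the list with total degree at most $n$. If this degree is $n-e$ with $e>0$, append $X^e$. Call the resulting polynomials $P_1,P_2,\dots$.
4. Let $b_1,\dots,b_n$ be the elements $\theta^u/P_\alpha(\theta)$ with $0\le u<\deg P_\alpha$.
5. Return the array whose $(j,l)$ entry is the coordinate vector of $b_jb_l$ in the basis $b_1,\dots,b_n$.

Elements with the same denominator form a *block*, of size at most $k$. A product from two different blocks stays in the span of those two blocks, so it costs at most $2k$ gates. A product within one block may cost $n$ gates, but there are at most $kn$ such products.

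### B. Updating the Auxiliary Register

The obstruction $a(n)\ge n+1$ assumes that the auxiliary bits stay fixed during the circuit. If we leave the Gate Matrix model and update them once, both minima in Eq. (6) can be met by the controlled gates.

**Proposition 8.** *For every $n\ge2$, Eq. (5) is realized with $n$ auxiliary qubits, $n$ CS gates, $\binom n2$ CCZ gates, and $O(n^2/\log n)$ CNOT gates acting only on the auxiliary qubits, apart from Hadamard gates.*

*Proof.* Let $\theta$ have degree $n$ over $\mathbb F_2$, and number the qubits from $0$ to $n-1$. Identify $f$ with the linear functional $\lambda$ on $\mathbb F_{2^n}$ for which $f_u=\lambda(\theta^u)$, $0\le u<n$. The gate at position $(j,l)$ is to be controlled by $\lambda(\theta^{j+l})$.

First apply the gates with $j+l<n$. Then replace the register by $(\lambda(\theta^{n-1}),\dots,\lambda(\theta^{2n-2}))$ and apply the remaining gates. The replacement is an invertible linear map, so the final readout still determines $f$. Every such map on $n$ bits has a circuit of $O(n^2/\log n)$ CNOT gates without workspace [18]. The phases have the form (2), with $*$ equal to field multiplication, so the proof of Proposition 1 applies. ∎

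For a classical auxiliary system, the update is a classical computation.

## IV. Worked Examples

For $n=4$, take $\theta^4=\theta+1$. Algorithm 1 gives

$$
b_1=\frac1{\theta+1},\quad b_2=\frac1{\theta^2+\theta+1},\quad b_3=\frac{\theta}{\theta^2+\theta+1},\quad b_4=\frac1\theta .
$$

The blocks are $\{1\}$, $\{2,3\}$ and $\{4\}$. Writing each entry as its set of auxiliary labels, we obtain

$$
G=\begin{pmatrix}
\{1,3,4\}&\{1,3\}&\{1,2,3\}&\{1,4\}\\
\{1,3\}&\{1,4\}&\{1\}&\{2,3,4\}\\
\{1,2,3\}&\{1\}&\{2,4\}&\{2\}\\
\{1,4\}&\{2,3,4\}&\{2\}&\{1,2,3,4\}
\end{pmatrix}. \tag{12}
$$

Each entry between two different blocks uses labels from those blocks only. The benefit of Algorithm 1 is its guarantee for every $n$. When a suitable trinomial or pentanomial is known, a polynomial basis will usually give fewer gates.

Table I shows the savings for single Gate Matrices. By Theorem 6, every value in its last row is optimal among group tables.

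**Table I.** Auxiliary bits used at the minimal gate count.

| $n$ | 6 | 9 | 16 | 20 | 32 | 50 | 64 | 100 |
|---|---|---|---|---|---|---|---|---|
| General solution of Ref. [3] | 11 | 17 | 31 | 39 | 63 | 99 | 127 | 199 |
| Cyclic table with an Artin modulus | 9 | 11 | 19 | 25 | 37 | 53 | 67 | 101 |

The threshold $3n/2$ in the structural part of Theorem 6 is nearly sharp. Since $2^7\equiv-1\pmod{43}$, the order of 2 modulo 43 is 14, and $X^{43}-1$ has irreducible factors of degrees $1,14,14,14$. Every factorization into two polynomials therefore has a factor of degree at least 28. Hence $C(28,43)$ is valid and uses $3n/2+1$ bits, although 43 is not an Artin modulus.

## V. Conclusion

This study shows that ACQST can use the minimal auxiliary register with $O(n^2\log n)$ gates for every number of qubits. A further $o(n)$ auxiliary bits bring the gate count within a factor $41/32+o(1)$ of its minimum. At the minimal gate count, group tables with fewer than $3n/2$ bits are governed by primitive roots.

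These results fall short of an exact solution of the Gate Matrix Problem. We do not know whether $\Gamma(n,n)=O(n^2)$ for every $n$, or whether Theorem 2 holds with only one CS gate per qubit. The formula $a(n)=n+o(n)$ is conditional on GRH. Finally, Theorem 6 concerns group tables, so single Gate Matrices of another kind might give that formula without any hypothesis on primes.

## Appendix A

We prove Proposition 1. For bits $u,v$ we have $u\oplus v=u+v-2uv$. Equation (2) and the congruence for $c_j(f)$ therefore give

$$
\phi_f(x+z)=\phi_f(x)\phi_f(z)(-1)^{f\cdot(x*z)}, \tag{A1}
$$

and hence

$$
L_{x,x+z}(s,f)=(-1)^{s\cdot z}\,\overline{\phi_f(z)}\,(-1)^{f\cdot(x*z)}. \tag{A2}
$$

Consider the uniform average of $L_{x',x'+z'}\overline{L_{x,x+z}}$ over $(s,f)$. The average over $s$ vanishes unless $z'=z$. For $z'=z$, the average over $f$ is 1 if $(x+x')*z=0$, and 0 otherwise.

Suppose that $G$ is valid and $z=x+y\ne0$. Only $x'=x$ and $z'=z$ contribute, so expectations with respect to Eq. (3) satisfy

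$$
\mathbb E\,\overline{L_{xy}}=\rho_{xy},\qquad \mathbb E\,L_{xy}=\overline{\rho_{xy}} .
$$

Setting $x=z$ in Eq. (A1) shows that $L_{xy}^2=(-1)^{f\cdot(z*z)}$. This has mean zero, because $f$ is uniform and $z*z\ne0$. Equation (5) now follows from

$$
\mathbf 1[L_{xy}=\omega]=\tfrac14\sum_{u=0}^3(\overline\omega L_{xy})^u .
$$

Suppose also that $n_f=n$. Then $x\mapsto x*z$ is onto for every $z\ne0$. For $f\ne f'$, the overlap of two basis vectors has modulus $d^{-1}|\sum_x\chi(x)|$, where

$$
\chi(x)=(-1)^{(s+s')\cdot x}\phi_f(x)\overline{\phi_{f'}(x)}.
$$

By Eq. (A1),

$$
\Big|\sum_x\chi(x)\Big|^2=\sum_z\chi(z)\sum_x(-1)^{(f+f')\cdot(x*z)}=d .
$$

The $d$ bases are thus mutually unbiased. All their coordinates have modulus $d^{-1/2}$, so they are also unbiased to the computational basis.

Finally, suppose that $w*z=0$ with $w,z\ne0$. Equation (A2) gives $L_{x+w,x+w+z}=L_{x,x+z}$ for all $x$. Choose $v$ with $v\cdot w=1$, and let $\Delta$ be the Hermitian Pauli operator proportional to $X^zZ^v$. Its nonzero entries are $\Delta_{x,x+z}$, and they change sign under $x\mapsto x+w$. Hence $\sum_{x,y}\Delta_{xy}L_{xy}=0$. Since $\Delta$ also has zero diagonal, the states $(I\pm\Delta)/d$ give the same statistics in both settings. ∎

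## Appendix B

We use the following observation throughout. Take two bases of $\mathbb F_{2^N}$, possibly equal, and expand the products of the first in the second. Since a field has no zero divisors, this gives a valid Gate Matrix with $N$ auxiliary bits. Every principal submatrix is also valid and has no more gates.

### 1. The partial-fraction basis

**Lemma B1.** *Let $n\ge2$, let $\theta$ have degree $n$ over $\mathbb F_q$, and put $k=\lceil\log_qn\rceil$. There is a basis of $\mathbb F_{q^n}$, partitioned into blocks of size at most $k$, with the following property. If $b,b'$ lie in different blocks, then $bb'$ and $\theta bb'$ lie in the span of those two blocks.*

*Proof.* The polynomial $X^{q^k}-X$ is squarefree, and its irreducible factors have degree at most $k$. Its monic irreducible factors other than $X$ have total degree $q^k-1\ge n-1$. List them in any order, and keep the longest initial segment with total degree $n-e\le n$. If this is the whole list, then $e\le1$. Otherwise $e<k$. If $e>0$, append $X^e$.

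We obtain pairwise coprime polynomials $P_\alpha$ of degrees $k_\alpha\le k$, with $\sum_\alpha k_\alpha=n$. Since $k<n$, none of them vanishes at $\theta$. Define the blocks

$$
B_\alpha=\left\{\frac{\theta^u}{P_\alpha(\theta)}:0\le u<k_\alpha\right\}. \tag{B1}
$$

To check independence, suppose that $\sum_\alpha R_\alpha(\theta)/P_\alpha(\theta)=0$ with $\deg R_\alpha<k_\alpha$. The polynomial $\sum_\alpha R_\alpha\prod_{\beta\ne\alpha}P_\beta$ has degree less than $n$ and vanishes at $\theta$, so it is zero. Reducing modulo $P_\alpha$ and using coprimality gives $P_\alpha\mid R_\alpha$, hence $R_\alpha=0$. The $n$ elements in Eq. (B1) therefore form a basis.

Now let $\alpha\ne\beta$, $u<k_\alpha$, $v<k_\beta$ and $\epsilon\in\{0,1\}$. Then $u+v+\epsilon<k_\alpha+k_\beta$, so the partial-fraction expansion has no polynomial part:

$$
\frac{X^{u+v+\epsilon}}{P_\alpha P_\beta}=\frac{R}{P_\alpha}+\frac{R'}{P_\beta},\qquad \deg R<k_\alpha,\quad \deg R'<k_\beta . \tag{B2}
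$$

Evaluating at $\theta$ proves the claim. ∎

### 2. Proof of Theorem 3

A product from blocks $\alpha\ne\beta$ has at most $k_\alpha+k_\beta$ nonzero coordinates. A product within one block has at most $n$. For either value of $\epsilon$, the sum over ordered pairs satisfies

$$
\sum_{j,l}\operatorname{wt}(\theta^\epsilon b_jb_l)
\le\sum_{\alpha\ne\beta}k_\alpha k_\beta(k_\alpha+k_\beta)+n\sum_\alpha k_\alpha^2
\le3n\sum_\alpha k_\alpha^2\le3kn^2 . \tag{B3}
$$

The case $\epsilon=0$ is the theorem. ∎

### 3. Proof of Theorem 2

The lower bound is Eq. (6). For the upper bound, use Lemma B1 with $q=2$ and count unordered pairs:

$$
|G|\le\sum_\alpha k_\alpha^2(n-k_\alpha)+n\sum_\alpha\frac{k_\alpha(k_\alpha+1)}2
\le kn^2+\frac{k+1}2n^2 . \tag{B4}
$$

Each system qubit takes part in at most $2kn$ gates from entries between blocks, and at most $kn$ from entries within its block.

An auxiliary bit belonging to block $\alpha$ occurs in an entry between blocks only if one of them is $\alpha$. There are at most $kn$ such entries. It can also occur in the at most $kn$ entries within blocks.

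Each gate therefore shares a qubit with fewer than $3kn+3kn+2kn=8kn$ other gates. The gates commute, so greedy coloring arranges them in at most $8kn$ layers.

An irreducible polynomial of degree $n$ over $\mathbb F_2$ can be found deterministically in polynomial time [19]. Since $2^k<2n$, step 2 of Algorithm 1 can be done by enumeration. The other steps are field arithmetic and linear algebra in dimension $n$. ∎

### 4. Proof of Theorem 4

We use a standard irreducibility criterion [20]. If $\gamma$ generates $\mathbb F_Q^\times$, $t$ is odd, and every prime factor of $t$ divides $Q-1$, then $X^t-\gamma$ is irreducible over $\mathbb F_Q$.

*(i)* Let $t$ be the largest power of 3 with $t\le r/2$, allowing $t=1$. Put $m=2\lceil n/(2t)\rceil$ and $N=mt$. Since $t>r/6$,

$$
n\le N<n+r\le2n,\qquad 2\le m<\frac{6n}r+2\le\frac{8n}r .
$$

Let $\theta$ generate $\mathbb F_{2^m}^\times$, and let $b_1,\dots,b_m$ be its basis from Lemma B1. As $m$ is even, 3 divides $2^m-1$. A root $\xi$ of $X^t-\theta$ thus has degree $t$ over $\mathbb F_{2^m}$, and the elements $b_j\xi^u$, $0\le u<t$, form a basis of $\mathbb F_{2^N}$. Their products are

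$$
(b_j\xi^u)(b_l\xi^v)=\theta^\epsilon b_jb_l\,\xi^{u+v-\epsilon t},\qquad \epsilon=\lfloor (u+v)/t\rfloor\in\{0,1\}.
$$

Applying Eq. (B3) to each pair $(u,v)$ bounds the total weight by $3t^2m^2\lceil\log_2m\rceil$. Restricting to $n$ rows and columns gives Eq. (8).

*(ii)* A root $\gamma$ of $X^4+X+1$ generates $\mathbb F_{16}^\times$. For $t=3^u5^v$, a root $\theta$ of $X^t-\gamma$ therefore has degree $N=4t$ over $\mathbb F_2$ and satisfies

$$
\theta^{4t}+\theta^t+1=0 . \tag{B5}
$$

We expand the products of $1,\theta,\dots,\theta^{4t-1}$ in the shifted basis $\theta^{2t},\dots,\theta^{6t-1}$. There are four cases for a product $\theta^e$.

- If $2t\le e<6t$, its weight is 1.
- If $6t\le e\le8t-2$, then $\theta^e=\theta^{e-4t}+\theta^{e-3t}$ has weight 2.
- If $t\le e<2t$, then $\theta^e=\theta^{e+t}+\theta^{e+4t}$ has weight 2.
- If $0\le e<t$, the same identity and the preceding case give weight at most 3.

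The number of pairs $0\le j\le l$ with $j+l<w$ is $w^2/4+O(w)$. The same count applies at the upper end of the range of exponents. Consequently,

$$
|G|\le\frac{N^2}2+2\cdot\frac{(2t)^2}4+\frac{t^2}4+O(N)=\frac{41}{64}N^2+O(N). \tag{B6}
$$

Let $N(n)$ be the least number $4\cdot3^u5^v$ that is at least $n$. Since $\log5/\log3$ is irrational, for each $\delta>0$ finitely many nonnegative multiples of $\log5$ divide the circle $\mathbb R/(\log3)\mathbb Z$ into arcs shorter than $\delta$. Adding nonnegative multiples of $\log3$ shows that $N(n)\le n\exp(\delta)$ for all large $n$. Thus $N(n)=n+o(n)$, and restricting to $n$ rows and columns gives Eq. (9). ∎

## Appendix C

### 1. Proof of Proposition 5

Identify $x,y\in\mathbb F_2^n$ with polynomials of degree less than $n$. For the cyclic table, $x*y$ is their product modulo $X^N-1$. A factorization of $X^N-1$ into two such polynomials makes the table invalid.

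Conversely, suppose that $X^N-1$ divides $xy$ with $x,y\ne0$. Put $D=\gcd(x,X^N-1)$. Then $D$ divides $x$ and $(X^N-1)/D$ divides $y$. Both factors have degree less than $n$. ∎

### 2. Proof of Theorem 6

Suppose first that an Artin modulus $N$ satisfies Eq. (10). The cyclotomic polynomial $\Phi_N$ is irreducible over $\mathbb F_2$ and has degree $\varphi(N)\ge n$. It divides one factor in any factorization of $X^N-1$. By Proposition 5, $C(n,N)$ is valid. This direction does not use the bound on $m$.

For the converse, consider a valid group table. The elements $h_j$ are distinct, since two equal rows would violate validity. Put $A=\{h_1,\dots,h_n\}$, and suppose that $N=|A+A|<3n/2$.

*Reduction to a finite group.* Let $H=\{h:h+A+A=A+A\}$, a finite subgroup. Kneser's theorem [21] states that

$$
|A+A|\ge2|A+H|-|H|.
$$

If $A$ meets $u\ge2$ cosets of $H$, the right side equals $(2-1/u)|A+H|\ge3n/2$, a contradiction. Thus $A$ lies in one coset, and after translation we may assume $A\subseteq H$. The set $A+A$ is a nonempty union of cosets of $H$, so $A+A=H$ and $|H|=N$.

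Let $R=\mathbb F_2[H]$ be the group algebra, and let $V$ be the span of $A$. The product $*$ is multiplication in $R$, restricted to the $n$-dimensional space $V$.

*A gap in the dimensions of ideals.* Define a bilinear form on $R$ by taking the coefficient of the identity element in a product. This form is nondegenerate. The orthogonal complement of an ideal $J$ is its annihilator, because $J$ is closed under multiplication by elements of $H$. Hence

$$
\dim\operatorname{Ann}(J)=N-\dim J . \tag{C1}
$$

If $N-n<\dim J<n$, counting dimensions shows that $V$ contains a nonzero element of $J$ and a nonzero element of $\operatorname{Ann}(J)$. Their product is zero, contrary to validity. Every ideal therefore satisfies

$$
\dim J\le N-n\quad\text{or}\quad\dim J\ge n . \tag{C2}
$$

*A large quotient field.* A maximal chain of ideals from $0$ to $R$ must cross the gap in Eq. (C2) in one step. The quotient at this step is a simple module, so it is isomorphic to $R/\mathfrak m$ for a maximal ideal $\mathfrak m$. Its dimension $\ell$ satisfies

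$$
\ell\ge2n-N>N-n,
$$

where the strict inequality uses $N<3n/2$. By Eq. (C1), the ideal $\operatorname{Ann}(\mathfrak m)$ also has dimension $\ell$. Equation (C2) then forces $\ell\ge n$.

The field $R/\mathfrak m\cong\mathbb F_{2^\ell}$ is generated by the image of $H$. This image is cyclic, of odd order $e$ dividing $N$, and $\ell$ is the order of 2 modulo $e$. Since $e\ge\ell\ge n>2N/3$, we have $e=N$, so $H$ is cyclic.

Finally, $\ell$ divides $\varphi(N)$ and exceeds $\varphi(N)/2$. Thus $\ell=\varphi(N)\ge n$, and 2 is a primitive root modulo $N$. An odd integer greater than 1 that has a primitive root is a prime power. Hence $N$ is an Artin modulus with $\varphi(N)\ge n$. ∎

### 3. Proof of Corollary 7

*(i)* For $n=2$, the table $C(2,3)$ is valid. For $n\ge3$, apply Theorem 6 with $m=n+1$. The inequalities $n\le\varphi(N)<N\le n+1$ force $N=n+1$ to be prime. The lower bound on $a(n)$ is Eq. (6).

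*(ii)* Assume the Riemann hypothesis for the Dedekind zeta functions of $\mathbb Q(e^{2\pi i/k},2^{1/k})$, for all squarefree $k$. Hooley [22] proved that the number of primes up to $x$ with primitive root 2 is then

$$
C_{\mathrm A}\frac{x}{\log x}+O\!\left(\frac{x\log\log x}{\log^2x}\right),
$$

where $C_{\mathrm A}>0$ is Artin's constant. Subtract the values at $x=n$ and $x=n+Cn\log\log n/\log n$. For a sufficiently large constant $C$ and all large $n$, the difference is positive. The interval therefore contains a prime $p>n$ with primitive root 2. The table $C(n,p)$ is valid by the first paragraph of the proof of Theorem 6, so $n+1\le a(n)\le p$. ∎
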